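# Which Information Structures Force the Bounded-Gain Nash Equilibria of Weakly Coupled LQG Games to Be Affine

Claude

*Autonomous unpublished manuscript*

**Abstract**—Linear-quadratic-Gaussian (LQG) games with asymmetric information are usually solved by assuming linear strategies. We determine the information structures for which this assumption discards no equilibrium under weak coupling. We allow any finite horizon, any number of controllers with perfect recall, and arbitrary delays, and we require nondegenerate measurement noise. Strategies may be nonlinear and privately randomized, and equilibria are sought among strategies with bounded linear growth. Call a structure *partially disjoint* if a decision has no measurement in common with any decision of another controller that it can influence. On such a structure, every sufficiently weakly coupled game has exactly one equilibrium in this class, and it is affine. On every other structure there are arbitrarily weakly coupled games with a continuum of non-affine equilibria in the class. These lie closer to the affine equilibrium than any power of the coupling. The nested, delayed two-controller structure of Li, Qi and Ding admits such examples, in pure strategies, for every horizon $N\ge3$.

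**Index Terms**—Noncooperative game, multi-controller system, asymmetric information, signaling, nonlinear equilibrium, uniqueness.

## I. Introduction

When several controllers observe one plant through noisy sensors, each input moves the state and also changes what the other controllers believe. A nonlinear input makes these beliefs non-Gaussian. Most work on such games therefore begins by restricting the strategies to be linear. This paper asks when that restriction discards equilibria.

### A. Related works

Li, Qi and Ding [1] study two controllers with delayed measurements, the second of which also receives the data of the first. They split the second input into a common and a private part, postulate a linear form for each, and discuss uniqueness within that class. The present paper starts from their decomposition but uses none of their results.

For teams, Ho and Chu [2] proved that linear strategies are optimal under partially nested information, and Witsenhausen [3] showed that they can fail otherwise. Linear optimality in his example is studied in [4]. Srikant and Başar [5] constructed approximate solutions of all orders for weakly coupled nonclassical teams.

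For games, noise-free observation permits nonlinear equilibria that depend on behavior off the equilibrium path [6]. Uniqueness among nonlinear pure strategies is known, under conditions on the costs, for static games and one-step-delayed observation sharing [7]. It is also known for Markov perfect equilibria when common beliefs do not depend on strategies [8]. These assumptions remove signaling. With signaling, linear equilibria are studied in [9]–[11]. A linear profile can withstand every nonlinear deviation, but this does not exclude equilibria in which several controllers are nonlinear together. Even for the scalar one-period Kyle model, that question was settled only recently [12].

We use Witsenhausen's change of measure [13] and an elementary form of Gaussian hypercontractivity [14]. Our two-point equilibria resemble the mixed equilibria of finite games with imperfectly observed commitment [15]. That private noise can remove a multiplicity caused by common knowledge is familiar from global games [16].

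### B. Contribution

The results concern finite-horizon games with perfect recall and nondegenerate measurement noise. The strategies compared have bounded linear growth and may be privately randomized.

(1) On a partially disjoint structure, weak coupling implies that the equilibrium is unique and affine (Theorem 1). Signaling is allowed, and no continuity of the strategies is assumed.

(2) On every other structure, this fails for some games at arbitrarily weak coupling (Theorem 2). Partial disjointness is therefore necessary and sufficient (Theorem 3).

(3) On every structure, the equilibria of a weakly coupled game lie within a stretched-exponentially small distance of the affine one. An expansion in powers of the coupling cannot detect the multiplicity.

Section II formulates the problem, and Section III gives the main results. Section IV treats heterogeneous delays and the game of [1], and shows that the growth bound cannot be omitted. Section V concludes.

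**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm. The subvector of $y$ indexed by $S$ is $y_S$. The index $-i$ refers to all controllers other than $i$. An affine map is written $K(y)=\bar K+\hat Ky$.

## II. Problem Formulation

### A. System Model

For $k=0,\dots,N$, consider

$$
x_{k+1}=Ax_k+\sum_jB_ju_k^j+\omega_k,\qquad y_k^s=C_sx_k+v_k^s, \tag{1}
$$

$$
J^i=\mathbb E\Big[\sum_{k=0}^N\Big(x_k^\top Q_ix_k+\sum_j(u_k^j)^\top R_{ij}u_k^j\Big)+x_{N+1}^\top P_ix_{N+1}\Big]. \tag{2}
$$

The initial state and the noises are independent and Gaussian, with $\operatorname{Cov}(v_k^s)\succ0$. All weights are positive semidefinite, and $R_{ii}\succ0$.

Stack the measurements, subtract their uncontrolled means, and rescale the inputs so that $R_{ii}=I$. Up to additive constants in the costs, this gives

$$
y=\xi+Hu,\qquad \xi\sim\mathcal N(0,\Sigma),\qquad \Sigma\succ0, \tag{3}
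$$

$$
J^i=\mathbb E\Big[|u^i|^2+\Big|f_i+F_i\xi+\sum_jM_{ij}u^j\Big|^2\Big]. \tag{4}
$$

We work with arbitrary games of the form (3)–(4). A copy of a measurement or an input, sent over a link with independent nondegenerate Gaussian noise, is a further component of $y$.

For $L\ge1$ and $\varepsilon>0$, an *$(L,\varepsilon)$-game* is one with

$$
\|\Sigma\|,\ \|\Sigma^{-1}\|,\ |f_i|,\ \|F_i\|,\ \|M_{ii}\|\le L,\qquad \|H\|,\ \|M_{ij}\|\le\varepsilon\quad(j\ne i).
$$

For example, multiplying every $R_{ii}$ in (2) by a large $\lambda$ gives $\varepsilon=O(\lambda^{-1/2})$ with $L$ fixed. Weakly interconnected subsystems with private sensors also fit, once each controller subtracts the effect of its own inputs from its measurements.

### B. Asymmetric Information Structure

An *information structure* consists of finitely many scalar measurements and finitely many decisions. A decision $a$ has an owner, a time $t(a)$, and an input $u_a$ of fixed positive dimension. It sees a set $S_a$ of measurements and may affect a set $T_a$, so $H_{sa}=0$ for $s\notin T_a$. Each controller makes at most one decision at any time. We assume:

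- **Causality:** if $T_a\cap S_b\ne\emptyset$, then $t(a)<t(b)$.
- **Perfect recall:** if $a,b$ have the same owner and $t(a)<t(b)$, then $S_a\subseteq S_b$.

Write $a\to b$ if $T_a\cap S_b\neq\emptyset$, and let $\prec$ be the transitive closure of $\to$.

**Definition 1.** The structure is *partially disjoint* if $S_a\cap S_b=\emptyset$ whenever $a\prec b$ and the two decisions have different owners.

By comparison, partial nestedness [2] requires $S_a\subseteq S_b$ whenever $a\prec b$.

### C. The Game-theoretic Formulation

Controller $i$ has a private seed $\rho^i$, uniform on $[0,1]$. The seeds and $\xi$ are independent. A strategy $\gamma^i$ assigns a Borel map $u_a=\gamma_a(y_{S_a},\rho^i)$ to each decision $a$ of controller $i$. Put $\mathcal F_a=\sigma(y_{S_a},\rho^i)$. A profile is *affine* if its maps are affine in $y$ and do not use the seeds.

Let $\Gamma_\kappa$ be the set of profiles of *gain at most $\kappa$*, meaning that

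$$
|\gamma_a(y_{S_a},\rho^i)|\le\kappa(1+|y_{S_a}|)\quad\text{for all }a .
$$

**Definition 2.** A profile with finite costs is a *Nash equilibrium* if no controller can lower its cost by changing its own strategy. Deviations are not subject to a gain bound. Profiles that agree almost everywhere are identified.

**Problem 1.** Determine the information structures on which weak coupling forces every Nash equilibrium in $\Gamma_\kappa$ to be affine.

## III. Main Results

In Sections III-A to III-D and Appendix A, constants depend only on the information structure and $L$, and may change from line to line. The coupling $\varepsilon$ is taken smaller than such a constant.

### A. The affine best response

Fix a controller $i$ and label its decisions $l=1,2,\dots$ in time order. Fix an affine profile $K$ and write the other inputs as $u^{-i}=K^{-i}(y)+d$. Let $H_i$ and $H_{-i}$ be the corresponding columns of $H$. By causality, $H_{-i}\hat K^{-i}$ is nilpotent. Set

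$$
\Theta=(I-H_{-i}\hat K^{-i})^{-1},\qquad \eta=\Theta(\xi+H_{-i}\bar K^{-i}),\qquad G'=\Theta H_{-i}.
$$

The integrand of $J^i$ becomes $|u^i|^2+|\chi(\eta)+\tilde Mu^i+M'd|^2$, where $\chi$ is affine and

$$
\tilde M=M_{ii}+M_{i,-i}\hat K^{-i}\Theta H_i,\qquad M'=M_{i,-i}(I+\hat K^{-i}G').
$$

Factor $I+\tilde M^\top\tilde M=\Lambda^\top\Lambda$, with $\Lambda$ lower triangular and of positive diagonal. By perfect recall, choosing $u^i$ is equivalent to choosing $w=\Lambda u^i$ with each $w_l$ being $\mathcal F_l$-measurable. Put $G=\Theta H_i\Lambda^{-1}$. Completing the square gives

$$
y=\eta+Gw+G'd,\qquad J^i=\mathbb E\Big[\sum_l|w_l-\pi_l(\eta)-\Pi_ld|^2+c_0(\eta,d)\Big]. \tag{5}
$$

Here $\pi=-\Lambda^{-\top}\tilde M^\top\chi$, $\Pi=-\Lambda^{-\top}\tilde M^\top M'$, and $c_0$ is a quadratic polynomial.

Define $T_a^*=T_a\cup\bigcup_{b\succ a}T_b$ and $D_l=\bigcup_{l'\ge l}T_{l'}^*$. Expanding $\Theta$ as a finite geometric series gives the following support property.

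> **(S)** The columns of $G'$ belonging to $b$ vanish outside $T_b^*$. The columns of $G$ belonging to $l$ vanish outside $D_l$. If $T_a^*\cap S_b\ne\emptyset$, then $a\prec b$.

Let $z=y-Gw$. By (S), the vector $(Gw)_{S_l}$ involves only $w_1,\dots,w_{l-1}$. Induction on $l$ then gives $\mathcal F_l=\sigma(z_{S_l},\rho^i)$. Define affine maps $\beta_l$ and residuals $\Delta_l$ by

$$
\beta_l(\eta_{S_l})=\mathbb E[\pi_l(\eta)\mid\eta_{S_l}],\qquad \Delta_l=w_l-\beta_l(z_{S_l}).
$$

**Lemma 1.** There is a constant $\kappa_0\ge1$ such that the following holds for small $\varepsilon$. Against an affine $K\in\Gamma_{\kappa_0}$, controller $i$ has a unique best response $\mathcal B^i(K)$, and it is affine. The map $\mathcal B$ has exactly one fixed point $K^*$ in $\Gamma_{\kappa_0}$. Moreover, $\|\Pi\|\le C\varepsilon$, and every strategy $\gamma^i$ satisfies

$$
|\gamma^i-\mathcal B^i(K)|\le C|\Delta|\quad\text{pointwise}. \tag{6}
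$$

*Proof.* If $d=0$, then $z=\eta$, and (5) equals a constant plus $\mathbb E|\Delta|^2$. The best response therefore solves $w=\beta(y-Gw)$. Hence

$$
\mathcal B^i(K)=\Lambda^{-1}(I+\hat\beta G)^{-1}\beta,\qquad \Delta=(I+\hat\beta G)\Lambda\big(\gamma^i-\mathcal B^i(K)\big).
$$

The profile $K$ enters $\mathcal B^i(K)$ only through $H_{-i}K^{-i}$ and $M_{i,-i}K^{-i}$. Suppose that the coefficients of these two maps have norm at most one and that $\varepsilon\le1$. They and the data of the game then range over a compact set. On this set the coefficients of $\mathcal B^i(K)$ are smooth, because every matrix inverted is unipotent, positive definite, or a Cholesky factor. They are therefore bounded and Lipschitz. Let $\kappa_0\ge1$ be a bound.

For small $\varepsilon$, the supposition holds for every affine $K\in\Gamma_{\kappa_0}$. So $\mathcal B$ maps this closed set into itself with Lipschitz constant $O(\varepsilon)$, and it is a contraction. The two bounds follow from the formulas for $\Pi$ and $\Delta$. ∎

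### B. Change of measure

Let $\phi$ be the density of $\xi$. Let $\mathbb E_0$ be the expectation under which $y$ has density $\phi$ and is independent of the seeds.

Order the measurements by the time at which they are first seen. For fixed seeds, the map $y\mapsto y-H\gamma(y,\rho)$ adds to each coordinate a function of earlier coordinates. It is therefore a bijection that preserves Lebesgue measure. Thus the expectation under a profile $\gamma$ is

$$
\mathbb E^\gamma[g]=\mathbb E_0[\ell^\gamma g],\qquad \ell^\gamma=\ell(y,\gamma(y,\rho)),\qquad \ell(y,u)=\frac{\phi(y-Hu)}{\phi(y)}.
$$

In particular, all profiles have the same null sets. Write $\|g\|_\gamma^2=\mathbb E^\gamma|g|^2$ and $\|g\|_0^2=\mathbb E_0|g|^2$.

A *weight* is a function $W=C(1+|y|)^pe^{p\varepsilon|y|^2}$ with constants $C,p\ge1$. Weights may change from line to line, and only finitely many occur. Sums and products of weights are bounded by weights. For small $\varepsilon$ and any fixed $q$, Gaussian integration gives

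$$
\mathbb E_0W^q\le C,\qquad \mathbb E_0[W\mid\mathcal F_a]\le W' \tag{7}
$$

for another weight $W'$.

Let $c^i(y,u)$ be the integrand in (4), with $\xi=y-Hu$. The input $u$ enters $\ell$ only through $H$, and $u^{-i}$ enters $c^i$ only through $H$ and $M_{i,-i}$. Hence, on any region $|u|\le C(1+|y|)$,

$$
\ell+\ell^{-1}\le W,\qquad |\partial_u\ell|+\|\partial_{u^i}\partial_{u^{-i}}(c^i\ell)\|\le\varepsilon W. \tag{8}
$$

Weights are unbounded. The next lemma shows that this does no harm between decisions that share no measurement.

**Lemma 2.** Let $\gamma\in\Gamma_{\kappa_0}$. Let $a,b$ have different owners, with $S_a\cap S_b=\emptyset$. If $g$ is $\mathcal F_a$-measurable and $g'$ is $\mathcal F_b$-measurable, then, for small $\varepsilon$,

$$
\mathbb E_0\big[W|g||g'|\big]\le C\|g\|_\gamma\|g'\|_\gamma .
$$

*Proof.* Let $V$ be the covariance of $(\xi_{S_a},\xi_{S_b})$ and $V_0$ its block-diagonal part. The matrix $2V_0-V$ is the covariance of $(\xi_{S_a},-\xi_{S_b})$. Since the two sets are disjoint, $2V_0-V\succeq L^{-1}I\succeq L^{-2}V_0$. Thus $V\preceq\nu V_0$ with $\nu=2-L^{-2}\in[1,2)$. The joint density is therefore at most $C(\phi_a\phi_b)^{1/\nu}$, where $\phi_a,\phi_b$ are the marginal densities.

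Choose $r>1$ and $q$ with $r\nu<q<2$. The seeds are independent and $1/\nu>r/q$, so Hölder's inequality gives

$$
\mathbb E_0\big[|g|^r|g'|^r\big]\le C\int|g|^r\phi_a^{1/\nu}\int|g'|^r\phi_b^{1/\nu}\le C\big(\mathbb E_0|g|^q\,\mathbb E_0|g'|^q\big)^{r/q}.
$$

By Hölder's inequality, (7) and (8),

$$
\mathbb E_0|g|^q\le\|g\|_\gamma^q\Big(\mathbb E_0(\ell^\gamma)^{-q/(2-q)}\Big)^{1-q/2}\le C\|g\|_\gamma^q,
$$

and likewise for $g'$. A last application of Hölder's inequality, with $\mathbb E_0W^{r/(r-1)}\le C$, gives the claim. ∎

### C. Common-private decomposition of the deviations

We now split the opponents' deviations from an affine profile into two parts, one of which is handled exactly.

**Lemma 3.** Let $\varepsilon$ be small. Let $\gamma,K\in\Gamma_{\kappa_0}$, with $K$ affine and $\gamma^i$ a best response to $\gamma^{-i}$. Fix a decision $k$ of controller $i$. Let $\mathcal C$ be a set of decisions of other controllers such that

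$$
b\not\prec l\quad\text{and}\quad l\not\prec b\qquad\text{for all }b\in\mathcal C,\ l\ge k. \tag{9}
$$

Write $d=\gamma^{-i}-K^{-i}=d^c+d^p$, where $d^c$ keeps the components in $\mathcal C$ and $d^p$ keeps the others. Let $\gamma^c=(\gamma^i,K^{-i}+d^c)$. Then

$$
\Big|\Delta_k-\Pi_k\mathbb E^{\gamma^c}[d^c\mid\mathcal F_k]\Big|\le\varepsilon\,\mathbb E_0\big[W|d^p|\,\big|\,\mathcal F_k\big]\quad\text{a.s.} \tag{10}
$$

*Proof.* See Appendix A. ∎

### D. The Nash equilibrium

**Theorem 1.** Fix an information structure and $L\ge1$. There are constants $\kappa_0\geq 1$ and $\varepsilon_0,\vartheta>0$ such that, whenever $\kappa\ge\kappa_0$ and $\varepsilon\kappa\le\varepsilon_0$, every $(L,\varepsilon)$-game has the following properties.

1. There is exactly one affine Nash equilibrium $K^*$ in $\Gamma_\kappa$.
2. If the structure is partially disjoint, then $K^*$ is the only Nash equilibrium in $\Gamma_\kappa$.
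3. For any structure, every Nash equilibrium $\gamma\in\Gamma_\kappa$ satisfies
$$
\|\gamma-K^*\|_\gamma\le\kappa\exp\big(-(\varepsilon\kappa)^{-\vartheta}\big).
$$

*Proof.* Divide the inputs by $\kappa/\kappa_0$ and the costs by its square. The result is an $(L,\varepsilon\kappa/\kappa_0)$-game, and $\Gamma_\kappa$ becomes $\Gamma_{\kappa_0}$. We may therefore assume $\kappa=\kappa_0$. Statement 1 is then Lemma 1. Let $\gamma\in\Gamma_{\kappa_0}$ be an equilibrium and take $K=K^*$.

*Statement 2.* Fix a decision $k$ of a controller $i$. Let $\mathcal C$ consist of the opponents' decisions $b$ with $S_b\cap S_k\ne\emptyset$. By perfect recall, each such $b$ shares a measurement with every $l\ge k$. Partial disjointness therefore gives (9).

Multiply (10) by $|\Delta_k|$, integrate under $\gamma^c$, and use (7) and (8). This yields

$$
\mathbb E^{\gamma^c}\big[\Delta_k^\top(\Delta_k-\Pi_kd^c)\big]\le\varepsilon\,\mathbb E_0\big[W|\Delta_k||d^p|\big].
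$$

By (8), $|\ell^\gamma-\ell^{\gamma^c}|\le\varepsilon W|d^p|$. Also $|\Delta_k-\Pi_kd^c|\le W$. So the same inequality holds with $\mathbb E^\gamma$ on the left and a larger weight on the right. Hence

$$
\|\Delta_k\|_\gamma^2\le C\varepsilon\|\Delta_k\|_\gamma\|d^c\|_\gamma+\varepsilon\,\mathbb E_0\big[W|\Delta_k||d^p|\big].
$$

Lemma 2 applies to $\Delta_k$ and each component of $d^p$. Thus $\|\Delta_k\|_\gamma\le C\varepsilon\|d\|_\gamma$. Summing over decisions and controllers and using (6), we obtain

$$
\|\gamma-K^*\|_\gamma\le C\varepsilon\|\gamma-K^*\|_\gamma .
$$

This norm is finite, so $\gamma=K^*$ once $C\varepsilon<1$.

*Statement 3.* Apply Lemma 3 with $\mathcal C=\emptyset$. With $\delta=\gamma-K^*$, it follows from (6) and (10) that $\|\delta\|_0\le\varepsilon\|W\delta\|_0$. Let $p$ be the exponent of this weight, and put $\vartheta=1/(2p)$ and $R=\varepsilon^{-\vartheta}$.

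On $\{|y|\le R\}$ we have $\varepsilon W\le C\varepsilon^{1/2}\le1/2$. By the Cauchy–Schwarz inequality, (7) and the Gaussian tail bound, the complement contributes at most $Ce^{-R^2/C}$. Hence $\|\delta\|_0\le Ce^{-R^2/C}$. Finally,

$$
\|\delta\|_\gamma^2\le\|\ell^\gamma\delta\|_0\|\delta\|_0\le C\|\delta\|_0 ,
$$

so $\|\delta\|_\gamma\le e^{-R}$ for small $\varepsilon$. Undoing the rescaling gives the stated bound. ∎

### E. Nonlinear equilibria created by a shared measurement

Suppose that a sender and a receiver both know a number $m$. The receiver estimates the sender's hidden input, and the sender wants the receiver's action to be close to $m$. For large $m$, this game has an equilibrium in which the sender randomizes.

**Lemma 4.** Let $\lambda\ge1$ and $0<\alpha\le1/2$. There are $m_0>0$ and Borel functions $x_0,x_1,p$ of $m\in[m_0,\infty)$, with

$$
0<x_0<x_1\le6\alpha m/\lambda,\qquad 0<p<1,
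$$

that have the following property. Let $X$ equal $x_1$ with probability $p$ and $x_0$ otherwise. Let $v\sim\mathcal N(0,1)$ be independent of $X$, and put $g_m(y)=\mathbb E[X\mid X+v=y]$. Then both $x_0$ and $x_1$ are global minimizers of

$$
x\mapsto\lambda x^2+\mathbb E\big(m-\alpha g_m(x+v)\big)^2. \tag{11}
$$

*Proof.* See Appendix B. ∎

**Theorem 2.** Suppose that the information structure is not partially disjoint. Then, for every $\varepsilon\in(0,1/2]$, some $(1,\varepsilon)$-game on it has a continuum of non-affine, privately randomized Nash equilibria in $\Gamma_1$, with pairwise different cost vectors.

*Proof.* Among the pairs $a\prec b$ that violate Definition 1, choose one joined by a chain $a=a_0\to a_1\to\dots\to a_n=b$ of minimal length. Pick $s_0\in S_a\cap S_b$, and pick $s_q\in T_{a_{q-1}}\cap S_{a_q}$ for $1\le q\le n$. The chain has three properties.

- Its decisions have different owners. Suppose that $a_q$ and $a_{q'}$ have the same owner, with $q<q'$. If $q\ge1$, perfect recall gives $a_{q-1}\to a_{q'}$, which shortens the chain. If $q=0$, then $(a_{q'},b)$ is a violating pair with a shorter chain.
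- By causality, $s_{q'}\notin S_{a_q}$ for $q'>q$. In particular, $s_0,\dots,s_n$ are distinct.
- By minimality, $s_1,\dots,s_{n-1}\notin S_b$.

We use one scalar component of each input on the chain. Take $\Sigma=I$, put $y_{s_q}=\xi_{s_q}+\varepsilon u_{a_{q-1}}$ for $q\ge1$, and put $y_s=\xi_s$ otherwise. Write $m=y_{s_0}$.

Every controller pays $|u^i|^2$. For $0<q<n$, the owner of $a_q$ also pays $(u_{a_q}-y_{s_q})^2$, so its optimal input is $y_{s_q}/2$. With these inputs, $y_{s_n}$ is a positive multiple of $hu_a+v$. Here $0<h\le\varepsilon$, and $v$ is a standard normal combination of $\xi_{s_1},\dots,\xi_{s_n}$. Let the owner of $b$ also pay $(u_b-hu_a)^2$, and let the owner of $a$ also pay $(m-\varepsilon u_b)^2$. This is a $(1,\varepsilon)$-game, and all unused inputs are optimally zero.

Put $X=hu_a$. When $X$ depends only on $m$ and the sender's seed, the best response at $b$ is

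$$
u_b=\tfrac12\,\mathbb E[X\mid m,\,X+v].
$$

Given $m$, the sender's problem then has the form (11), with $\lambda=h^{-2}$ and $\alpha=\varepsilon/2$.

Fix $m'\ge m_0$. For $m\ge m'$, let the sender randomize as in Lemma 4 and let $u_b=g_m(X+v)/2$. For $m<m'$, let $X=u_b=0$. In both cases the two decisions are best responses to each other, so the profile is a non-affine equilibrium. It lies in $\Gamma_1$ because $|u_a|,|u_b|\le3\varepsilon^2|m|$. The receiver's conditional cost is positive for $m\ge m'$ and zero otherwise. Its total cost is therefore strictly decreasing in $m'$. ∎

Theorems 1 and 2 together solve Problem 1.

**Theorem 3.** For a causal information structure with perfect recall, and games (3)–(4) with private randomization, the following are equivalent.

1. The structure is partially disjoint.
2. For all $L,\kappa\ge1$ and all sufficiently small $\varepsilon$, every Nash equilibrium in $\Gamma_\kappa$ of every $(L,\varepsilon)$-game is affine.
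3. For all $L,\kappa\ge1$ and all sufficiently small $\varepsilon$, every $(L,\varepsilon)$-game has at most one Nash equilibrium in $\Gamma_\kappa$.

*Proof.* Theorem 1, applied with $\max(\kappa,\kappa_0)$, shows that 1 implies 2 and 3. If 1 fails, Theorem 2 shows that 2 and 3 both fail. ∎

**Remark 1.** The gain from manipulating a receiver's estimate grows with the size of the sender's data, so weak coupling is never weak at every history. If an extreme reading is shared, both controllers know that the stakes are high, and they can coordinate on a different equilibrium. If it is private, the receiver always regards it as unlikely. Lemma 2 expresses this difference.

## IV. Examples

### A. Heterogeneous delays

In (1), let controller $i$ receive sensor $s$ with delay $\tau_{is}\in\{0,1,\dots,\infty\}$, and put $\tau_i=\min_s\tau_{is}$. Allow each input to affect all later measurements. Write $(i,k)$ for the decision of controller $i$ at time $k$.

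Then $(i,k)\prec(j,l)$ exactly when $l\ge k+1+\tau_j$. The two decisions share a measurement exactly when $\tau_{is}\le k$ and $\tau_{js}\le l$ for some $s$. Hence the structure is partially disjoint if and only if

$$
N<N^*=\min_{i\ne j}\ \min_s\ \max\{\tau_{is}+\tau_j+1,\ \tau_{js}\}.
$$

The measurement delays of [1] are $\tau_{11}=\tau_{21}=\tau_{22}=1$ and $\tau_{12}=\infty$. They give $N^*=3$.

### B. The two-controller game with a one-way link

In [1], controller 1 knows its own past measurements and inputs, and controller 2 knows the past measurements and inputs of both. The multiplicity occurs in exactly this model, with a time-invariant plant and without seeds.

**Proposition 1.** For every $N\ge3$ there are terminal weights and a plant (1), with each $(A,B_i)$ controllable and each $(A,C_i)$ observable, that have the following property. For every $\lambda\ge1$, the game with the information sets of [1], with $R_{11}=R_{22}=\lambda$ and with no other running costs, has a continuum of non-affine pure Nash equilibria.

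*Proof.* Let $n=2N+4$, and let $A$ be the cyclic shift that sends the unit vector $e_q$ to $e_{q+1}$ in $\mathbb R^n$. Take

$$
B_1=e_{N+3},\quad B_2=e_1,\quad C_1=e_1^\top,\quad C_2=e_n^\top .
$$

All four pairs are controllable or observable as required. Let the initial state be $\theta e_1$ and let $\omega_k=0$. Let $\theta$ and the measurement noises be standard normal. Within the horizon,

$$
y_0^1=\theta+v_0^1,\qquad y_k^1=u_{k-1}^2+v_k^1\quad(k\ge1),\qquad y_k^2=v_k^2 .
$$

Components $3$, $N+2$ and $N+3$ of $x_{N+1}$ equal $u^2_{N-2}$, $\theta$ and $u_N^1$. We may therefore choose the terminal costs $(u_N^1-u_{N-2}^2)^2$ for controller 1 and $(u_N^1-\theta)^2$ for controller 2.

Put $m=\mathbb E[\theta\mid y_0^1]=y_0^1/2$ and $\alpha=1/(1+\lambda)$, and fix $m'\ge m_0$. On $\{m\ge m'\}$, controller 2 draws $u^2_{N-2}$ as in Lemma 4, using $y_0^2$ in place of a seed, and controller 1 plays $u_N^1=\alpha g_m(y_{N-1}^1)$. All other inputs are zero. Since $N\ge3$, the required measurements arrive in time.

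The best response of controller 1 is $\alpha$ times its conditional mean of $u^2_{N-2}$, and this is the prescribed input. Up to a constant, controller 2 faces (11) for $m\ge m'$ and the cost $\lambda x^2$ otherwise. A change in any other input only adds to its owner's control cost. So each $m'$ gives an equilibrium. ∎

**Remark 2.** These equilibria use no threats, because controller 2 ignores the inputs of controller 1. Their gain in the original units is at most $3\lambda^{-2}$.

Now let the link add independent Gaussian noise, of any fixed positive variance, to everything it carries. No measurement is then shared, and Theorem 1 applies for every plant and horizon. It gives a constant $c>0$ such that, for all large $\lambda$, the affine equilibrium is the only one of gain at most $c$ in the original units.

### C. The gain bound cannot be omitted

Let $0<\varepsilon\le1$ and let $\zeta_1,\dots,\zeta_5$ be independent standard normal variables. Four controllers act once each, in order, and the measurements are

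$$
y_1=\zeta_1,\quad y_2=\zeta_1+\zeta_2+\zeta_3,\quad y_3=\zeta_3+\varepsilon u^1,\quad y_4=\zeta_4+\varepsilon u^1,\quad y_5=\zeta_5+\varepsilon u^3 .
$$

Controller $i\le3$ sees $y_i$, and controller 4 sees $(y_4,y_5)$. Controller $i$ pays $(u^i)^2+(u^i-\varepsilon u^{j(i)})^2$, where $j(1),\dots,j(4)$ equal $2,3,4,2$. The structure is partially disjoint, and the zero profile is an equilibrium.

For $p>0$, put $q=12p/(\varepsilon^2(1+p))$ and

$$
u^1=\frac p\varepsilon y_1,\qquad u^2=\frac{2p}{\varepsilon^2}y_2,\qquad u^3=\frac q\varepsilon y_3,\qquad u^4=\frac p\varepsilon\,\mathbb E[y_2\mid y_4,y_5].
$$

Controllers 1, 2 and 4 cannot influence $u^{j(i)}$. Each plays $\varepsilon/2$ times its conditional mean of $u^{j(i)}$, which is optimal. The coefficient of $y_5$ in $u^4$ is

$$
g=\frac p\varepsilon\cdot\frac{q(1+p+p^2)}{q^2(1+2p^2)+1+p^2}.
$$

Write $\varepsilon\mathbb E[u^4\mid y_3]=ru^3$. Conditional expectation is an $L^2$ contraction, so $|r|\le\varepsilon^3/4$. The problem of controller 3 is strictly convex, with optimality condition

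$$
1+(1-\varepsilon^2g)(1-r)=0 .
$$

The left side is continuous in $p$. Moreover, $g\to0$ as $p\to0$ and $g\to\infty$ as $p\to\infty$, so the condition holds for some $p>0$. A second equilibrium therefore exists for every $\varepsilon$. By Theorem 1, its gain diverges as $\varepsilon\to0$.

## V. Conclusion

For finite-horizon LQG games with perfect recall, nondegenerate measurement noise and private randomization, partial disjointness is exactly the condition under which weak coupling forces all bounded-gain equilibria to be affine. A single measurement shared between a sender and a receiver is enough to permit a continuum of others.

Three questions remain open. The threshold in Theorem 1 depends on the horizon, so it says nothing about the steady state. Theorem 2 constructs particular games and does not show that the multiplicity is generic. Finally, partial disjointness is sufficient for uniqueness among pure strategies, but we have not determined the exact condition for that smaller class.

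## Appendix

### A. Proof of Lemma 3

*Step 1: The cost against $K^{-i}+d^c$.* Put $D=D_k$. By (S), causality and (9):

- $D$ is disjoint from $S_1,\dots,S_k$ and from every $S_b$ with $b\in\mathcal C$;
- $G'd^c$ vanishes on $S_l$ for every $l\ge k$.

Let the opponents use $K^{-i}+d^c$. Let controller $i$ keep its maps $w_l$ for $l<k$ and use arbitrary maps of linear growth for $l\ge k$.

By the first property, the equations (5) for the coordinates outside $D$ form a closed triangular system that does not involve $w_l$ for $l\ge k$. Hence $w_1,\dots,w_{k-1}$ and $d^c$ are fixed functions of $(\eta_{D^c},\rho)$, where $D^c$ is the complement of $D$. Write $d^c=\psi(\eta_{D^c},\rho)$. Solving the system recursively gives $|\psi|\le C(1+|\eta_{D^c}|)$.

By the second property, $z_{S_l}=\eta_{S_l}$ for $l\ge k$. For such $l$ define

$$
\bar w_l(\eta_{S_l},\rho^i)=\beta_l(\eta_{S_l})+\Pi_l\,\mathbb E[\psi\mid\eta_{S_l},\rho^i].
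$$

Orthogonal projection in (5) gives

$$
J^i=\text{const}+\sum_{l\ge k}\mathbb E\big|w_l-\bar w_l(z_{S_l},\rho^i)\big|^2, \tag{12}
$$

where the constant does not depend on the maps chosen for $l\ge k$.

The conditional expectation of $\psi$ is an integral over the other seeds and over the coordinates of $\eta$ outside $D\cup S_l$. These coordinates have a nondegenerate conditional Gaussian law, whose mean is affine in $\eta_{S_l}$. The coordinates in $S_l\cap D$ enter only through this mean. Thus $\bar w_l$ is smooth in those coordinates, although $\psi$ is only measurable. Both $\bar w_l$ and its first derivatives in those coordinates are bounded by $C(1+|\eta_{S_l}|)$.

*Step 2: A differentiable family of deviations.* Now let $w$ and $z$ be the functions of $(y,\rho^i)$ determined by $\gamma^i$. For $l\ge k$, put

$$
e_l=w_l-\bar w_l(z_{S_l},\rho^i).
$$

Then $e_l$ is $\mathcal F_l$-measurable and $|e_l|\le C(1+|y|)$. By Step 1, the left side of (10) is $|e_k|$.

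Fix $l\ge k$ and an $\mathcal F_l$-measurable vector $h$ with $|h|\le1$. For $|t|\le1$, define a strategy recursively by

$$
w^t_{l'}=\begin{cases}w_{l'},&l'<l,\\ w_l+th,&l'=l,\\ \bar w_{l'}\big((y-Gw^t)_{S_{l'}},\rho^i\big)+e_{l'},&l'>l.\end{cases}
$$

Here each $e_{l'}$ is held fixed as a function of $(y,\rho^i)$. We have $w^0=w$. By (S), the vector $Gw^t$ varies with $t$ only in the coordinates belonging to $D$. So Step 1 and induction show that $w^t$ is continuously differentiable in $t$, with

$$
|w^t|\le C(1+|y|),\qquad |\partial_tw^t|\le W|h|. \tag{13}
$$

*Step 3: The first-order condition.* For $0\le s\le1$, let $\Psi(t,s)$ be the cost of $w^t$ against $K^{-i}+d^c+sd^p$. Thus

$$
\Psi(t,s)=\mathbb E_0\Big[(c^i\ell)\big(y,\ \Lambda^{-1}w^t,\ K^{-i}(y)+d^c+sd^p\big)\Big].
$$

The integrand and the derivatives used below are bounded by weights, so we may differentiate under the expectation. Since $\gamma^i$ is a best response, $\partial_t\Psi(0,1)=0$. Integrating $\partial_s\partial_t\Psi$ over $s$ and using (8) and (13), we get

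$$
|\partial_t\Psi(0,0)|\le\varepsilon\,\mathbb E_0\big[W|h||d^p|\big]. \tag{14}
$$

Let $\ell_t$ be the likelihood ratio at $(t,0)$, so that $\ell_0=\ell^{\gamma^c}$. By (12),

$$
\Psi(t,0)=\text{const}+\mathbb E_0\Big[\ell_t\Big(|e_l+th|^2+\sum_{l'\ge k,\ l'\ne l}|e_{l'}|^2\Big)\Big].
$$

By causality, the law of $(y_{S_l},\rho^i)$ does not depend on $t$. Therefore

$$
\partial_t\Psi(0,0)=2\,\mathbb E_0[\ell_0h^\top e_l]+\sum_{l'>l}\mathbb E_0\big[|e_{l'}|^2\,\partial_t\ell_t|_{t=0}\big].
$$

By (8) and (13), $|e_{l'}|^2|\partial_t\ell_t|\le\varepsilon W|h||e_{l'}|$. Take $h=\mathbf 1_E\,e_l/|e_l|$ for an arbitrary $E\in\mathcal F_l$, with $h=0$ where $e_l=0$. Together with (14), this gives

$$
|e_l|\,\mathbb E_0[\ell_0\mid\mathcal F_l]\le\varepsilon\,\mathbb E_0\Big[W\Big(|d^p|+\sum_{l'>l}|e_{l'}|\Big)\Big|\,\mathcal F_l\Big]. \tag{15}
$$

*Step 4: Backward induction.* By Jensen's inequality, (7) and (8),

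$$
1/\mathbb E_0[\ell_0\mid\mathcal F_l]\le\mathbb E_0[\ell_0^{-1}\mid\mathcal F_l]\le W .
$$

The left side is $\mathcal F_l$-measurable, so it can be moved inside the conditional expectation in (15) and absorbed in the weight. For $l'>l$, the tower property and (7) give

$$
\mathbb E_0\Big[W\,\mathbb E_0\big[W|d^p|\,\big|\,\mathcal F_{l'}\big]\,\Big|\,\mathcal F_l\Big]=\mathbb E_0\Big[\mathbb E_0[W\mid\mathcal F_{l'}]\,W|d^p|\,\Big|\,\mathcal F_l\Big]\le\mathbb E_0\big[W'|d^p|\,\big|\,\mathcal F_l\big].
$$

Starting from the last decision of controller $i$, we obtain $|e_l|\le\varepsilon\mathbb E_0[W|d^p|\mid\mathcal F_l]$ for every $l\ge k$. The case $l=k$ is (10). ∎

### B. Proof of Lemma 4

The notation in this appendix is local. We use two classical results.

- *Variation diminishing* [17]. Convolving a bounded continuous function with a Gaussian density does not increase its number of sign changes.
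- *Poincaré–Miranda theorem* [18]. Let two functions be continuous on a rectangle. Suppose that the first has weakly opposite signs on one pair of opposite sides, and the second on the other pair. Then they have a common zero.

*Step 1: Reduction.* Put $\delta=x_1-x_0$ and $\sigma(t)=1/(1+e^{-t})$. Bayes' rule gives

$$
g_m(y)=x_0+\delta\,\sigma\big(\delta(y-\tau)\big),\qquad \log\frac p{1-p}=\delta\Big(x_0+\frac\delta2-\tau\Big). \tag{16}
$$

Every real $\tau$ corresponds to exactly one $p\in(0,1)$. We look for a solution with

$$
m=\alpha x_0+\frac{(\lambda r+\alpha^2)\delta}{2\alpha},\qquad r\in[\tfrac12,2]. \tag{17}
$$

Expanding the square shows that (11) then equals a constant plus $\lambda\,[x^2-cF(x-\tau)]$, where

$$
c=r\delta^2,\qquad F(s)=\mathbb E\,\psi\big(\delta(s+v)\big),\qquad \psi=\sigma+\varrho\,\sigma(1-\sigma),\qquad \varrho=\frac{\alpha^2}{\lambda r}\in(0,\tfrac12].
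$$

We now regard $(\delta,r)$ as free parameters. All limits below are for $\delta\to\infty$, uniformly in $r$.

Since $0<\psi'\le2\sigma'$, the function $\psi$ is the distribution function of a variable $Z$ with $\mathbb E|Z|$ uniformly bounded. Let $\Phi$ be the standard normal distribution function. Then $F(s)=\mathbb E\,\Phi(s-Z/\delta)$. Hence $F$ is real analytic, and $F,F',F''$ converge uniformly to $\Phi,\Phi',\Phi''$.

*Step 2: The shape of the objective.* Let $U(s)=s^2-cF(s)$. We have $\psi''=P(\sigma)$, where

$$
P(t)=t(1-t)\big[1-2t+\varrho(1-6t+6t^2)\big].
$$

The bracket is positive at $0$, negative at $1$, and positive for large $t$. So the quartic $P$ has four simple roots $0<t_1<1<t_2$, and exactly one critical point between consecutive roots. On $(0,1)$ it is positive only on $(0,t_1)$, where it is unimodal. Thus $2-c\delta^2\psi''$ has at most two sign changes. By variation diminishing, the same holds for

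$$
U''(s)=\mathbb E\big[2-c\delta^2\psi''(\delta(s+v))\big].
$$

The function $U''$ tends to $2$ at $\pm\infty$ and has isolated zeros. For each fixed $s<0$ we have $\Phi''(s)>0$, so $U''(s)<0$ for large $\delta$.

Hence there is $\delta_0$ such that, for $\delta\ge\delta_0$, the function $U$ is strictly concave on an interval $[\underline s,\overline s]\supseteq[-2,-1]$ and strictly convex on each of the two remaining half-lines. Moreover, $\underline s\to-\infty$.

*Step 3: Two global minimizers.* With $s=x-\tau$, the objective is $U(s)+2\tau s$ up to a constant. It has a unique minimizer $s_0$ on $(-\infty,\underline s]$ and a unique minimizer $s_1$ on $[\overline s,\infty)$. It has no global minimizer in $(\underline s,\overline s)$.

The right minimum value minus the left one is continuous in $\tau$ and increases at rate at least $2(\overline s-\underline s)$. Exactly one $\tau$ therefore makes the two values equal. Fix this $\tau$ and set $x_j=s_j+\tau$. Stationarity, comparison with $x=0$, and equality of the two values give

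$$
2x_j=cF'(s_j)>0,\qquad x_j^2\le cF(s_j),\qquad x_1^2-x_0^2=c\big(F(s_1)-F(s_0)\big). \tag{18}
$$

By (18) and $s_0\le-2<-1\le s_1$, the triple $(\tau,s_0,s_1)$ is locally bounded in $(\delta,r)$. Along a convergent sequence of parameters, any limit of the triples again has two distinct global minimizers. By uniqueness, the triple is continuous in $(\delta,r)$.

*Step 4: Consistency.* Since $s_0\le\underline s\to-\infty$, (18) gives $x_0/\sqrt c\to0$. It also gives $F'(s_1)\le2/\sqrt c\to0$. As $s_1\ge-1$, this forces $s_1\to\infty$. The last identity in (18) now yields $x_1/\sqrt c\to1$. Thus

$$
(x_1-x_0)/\delta-\sqrt r\to0 .
$$

Enlarge $\delta_0$ so that, for all $\delta\ge\delta_0$, the function $x_1-x_0-\delta$ is negative at $r=1/2$ and positive at $r=2$.

Let $\hat m(\delta,r)$ be the right side of the equation in (17). It is continuous and exceeds $\lambda\delta/(4\alpha)$. Put $m_0=\max_r\hat m(\delta_0,r)$. For $m\ge m_0$, apply the Poincaré–Miranda theorem to $\hat m-m$ and $x_1-x_0-\delta$ on

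$$
[\delta_0,\ 4\alpha m/\lambda]\times[\tfrac12,2].
$$

At a common zero, define $p$ by (16). Step 1 shows that $x_0$ and $x_1$ minimize (11). Also $x_1\le\sqrt2\,\delta\le6\alpha m/\lambda$.

Finally, the common zeros form nonempty compact sets whose graph over $m$ is closed and locally bounded. Choosing the lexicographically smallest zero makes $x_0$, $x_1$ and $p$ Borel functions of $m$. ∎
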